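# On the Trade-off Between Rounds and Branches for Split Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Split cuts can be strengthened by applying them in several rounds, or by combining $t$ split disjunctions within one round, which gives $t$-branch split cuts. Dash, Günlük and Molinaro showed that there is no fixed $t$ for which one round of $t$-branch split cuts dominates two rounds of split cuts. We quantify this trade-off for all numbers of rounds.

Let $q=\lceil r/s\rceil-1$. We prove that the least $t$ for which $s$ rounds of $t$-branch split cuts dominate $r$ rounds of split cuts, on all rational polyhedra with $d$ variables, lies between $(d/(10r))^q$ and $(2d+3)^q$. It is therefore $\Theta(d^q)$ for fixed $r$ and $s$. The lower bound already holds for Chvátal-Gomory cuts on pure integer polytopes. In particular, when the dimension is unrestricted, no fixed number of branches is guaranteed to save even one round. We also prove that $(Cn)^{2q+1}\log(2n)$ branches suffice for rational polyhedra with $n$ integer variables and any number of continuous variables, where $C$ is an absolute constant.

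## 1 Introduction

Many of the cutting planes used to solve mixed-integer programs are *split cuts* in the sense of Cook, Kannan and Schrijver [CKS90]. Such a cut is valid for what remains of the linear relaxation $P$ after an open slab $\gamma<\pi x<\gamma+1$ is deleted, where $\pi$ and $\gamma$ are integral and $x$ is the vector of integer variables. Adding all split cuts gives the *split closure* $SC(P)$. Formal definitions appear in Section 2.

There are two natural ways to go further with the same slabs. One is to repeat the operation, which after $r$ rounds gives $SC^r(P)$. The other, due to Li and Richard [LR08], is to delete $t$ slabs before taking the convex hull. This gives the *$t$-branch split cuts* and their closure $tBC(P)$. The two can be combined, and we write $tBC^s(P)$ for the result of $s$ rounds of $t$-branch split cuts. One closure *dominates* another on a class of polyhedra if the first is contained in the second for every member of the class.

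It is known that rounds cannot replace branches. For each $t$ there is a $(t+1)$-branch split cut that no finite number of rounds of $t$-branch split cuts produces [CKS90, LR08, DG13]; see [DGMo20] for a related result on lattice cuts. These examples use a continuous variable. For rational pure integer polyhedra, Bhardwaj and Narayanan recently bounded the split rank by a polynomial in the input length [BN26b]. They also gave short split proofs of 2-branch split cuts for pure integer polytopes [BN26a]. This paper concerns the opposite question of how many branches are needed to replace rounds.

**Branches versus rounds.** Dash, Günlük and Molinaro [DGM15] determined the dominance relations among the split, second split, crooked cross and $t$-branch split closures. Their Theorem 1.3 gives a pure integer set in dimension $d$ whose second split closure is strictly contained in its $t$-branch split closure for all $t<d-1$. This linear bound for two rounds against one is the closest earlier result.

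Dash, Dobbs, Günlük, Nowicki and Świrszcz [DDG+14] showed that some valid inequalities require exponentially many branches, but their construction comes with no bound on the split rank. Lower bounds on the $t$-branch split rank appear in [BDDM17, DD21]. For example, the $r$-dimensional cropped cube has split rank $r$ and $t$-branch split rank $\lceil r/t\rceil$ [DD21], so replacing $r$ rounds by $s$ rounds requires $t\ge r/s$. For fixed $r$, we know of no earlier superlinear lower bound, and of none that grows with the dimension when $s\geq 2$.

Let $\tau(d,r,s)$ be the least positive integer $t$ such that
$$tBC^s(P)\subseteq SC^r(P) \tag{1}$$
for every rational polyhedron $P\subseteq\mathbb R^d$ and every choice of the integer variables. Our main result is the following.

**Theorem 1.1.** *Let $d,r,s$ be positive integers and let $q=\lceil r/s\rceil-1$. Then*
$$\Big(\frac{d}{10r}\Big)^{q}\ \le\ \tau(d,r,s)\ \le\ (2d+3)^{q}.$$

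The two bounds differ by a factor of at most $(50r)^q$, so $\tau(d,r,s)=\Theta(d^{\lceil r/s\rceil-1})$ for fixed $r$ and $s$. For instance, a single round needs $\Theta(d^{r-1})$ branches to dominate the $r$th split closure. The upper bound is a short counting argument. The lower bound comes from the following examples, in which Chvátal-Gomory cuts prove infeasibility and multi-branch split cuts do not.

**Theorem 1.2.** *Let $k\ge2$, $\ell\ge0$ and $q,s,t\ge1$ be integers with*
$$t<k\sum_{i=0}^{q-1}\binom{\ell}{i}.$$
*There is a rational polytope $Q$ with $k+2s(k+\ell)$ variables, all integer, whose $(sq+1)$th Chvátal closure is empty while $tBC^s(Q)\neq\emptyset$.*

For $s=1$ we also give a variant in dimension $k+\ell+1$ (Proposition 4.3). There, $q+1$ rounds of Chvátal-Gomory cuts yield the integer hull, and the $t$-branch split closure closes an arbitrarily small part of the integrality gap. Its case $q=1$, $\ell=0$ implies Theorem 1.3 of [DGM15] in the same dimension.

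Theorem 1.2, together with the infinite rank results above, settles all dimension-free dominance relations among iterated multi-branch closures.

**Corollary 1.3.** *Let $s,s',t,t'$ be positive integers. Then $tBC^s$ dominates $t'BC^{s'}$ on rational polyhedra of all dimensions if and only if $t\ge t'$ and $s\ge s'$.*

**Continuous variables.** The parameter $d$ in Theorem 1.1 counts the continuous variables, which may far outnumber the integer ones. They cannot simply be projected out, because split cuts can be stronger in an extended formulation [BDG17]. We show that the threshold is nevertheless polynomial in the number of integer variables for fixed $r$.

Let $\bar\tau(n,r,s)$ be the least positive integer $t$ such that (1) holds for all rational polyhedra with $n$ integer variables and any number of continuous variables.

**Theorem 1.4.** *There is an absolute constant $C$ such that, for all positive integers $n,r,s$ and $q=\lceil r/s\rceil-1$,*
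$$\Big(\frac{n}{10r}\Big)^{q}\ \le\ \bar\tau(n,r,s)\ \le\ (Cn)^{2q+1}\log(2n).$$

Thus, for fixed $\epsilon>0$ and large $n$, we have $\bar\tau(n,r,s)=n^{\Theta(q)}$ throughout the range $s<r\le n^{1-\epsilon}$. In this setting we determine the exponent only up to a constant factor.

**Organization of the paper.** Section 2 collects definitions and standard facts. Section 3 constructs a union of simplices that is hard to cover with split sets. Section 4 uses it to prove Theorem 1.2 and Corollary 1.3. Sections 5 and 6 prove Theorems 1.1 and 1.4, respectively.

## 2 Preliminaries

### 2.1 Split Cuts and Multi-branch Split Cuts

We work in $\mathbb R^n\times\mathbb R^m$, with integer variables $x$ and continuous variables $y$. For $(\pi,\gamma)\in\mathbb Z^n\times\mathbb Z$, the associated *split set* is
$$S(\pi,\gamma)=\{(x,y):\gamma<\pi x<\gamma+1\}.$$
We allow $\pi=0$, so the empty set is a split set. A linear inequality is a *$t$-branch split cut* for a convex set $K$ if the points of $K$ that violate it can be covered by $t$ split sets. For $t=1$ it is a *split cut*. We define
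$$tBC(K)=\bigcap_{S_1,\dots,S_t}\operatorname{conv}\big(K\setminus(S_1\cup\dots\cup S_t)\big),$$
where the $S_i$ range over all split sets. We set $tBC^0(K)=K$, $tBC^{j+1}(K)=tBC(tBC^j(K))$ and $SC=1BC$. These operators are monotone in $K$. Our results also hold if closed convex hulls are used in the definition, since the lower bounds exhibit points of the hulls and the upper bounds exhibit cuts.

We use the following known fact [CKS90, ACL05].

**(F1)** If $P$ is a rational polyhedron, then $\operatorname{conv}(P\setminus S)$ is a rational polyhedron for every split set $S$, and $SC(P)$ is the intersection of finitely many of these polyhedra.

In particular, $SC(P)$ is a rational polyhedron described by finitely many split cuts for $P$.

### 2.2 Chvátal-Gomory Cuts and Integral Maps

In this subsection and in Sections 3 and 4, all variables are integer. The *Chvátal closure* $CG(Q)$ of a rational polytope $Q$ consists of the points of $Q$ that satisfy $\pi x\le\lfloor\beta\rfloor$ whenever $\pi$ is integral and $\pi x\le\beta$ is valid for $Q$. These inequalities are split cuts, so $SC^j(Q)\subseteq CG^j(Q)$ for all $j$. The next fact is from [Sch86, Section 23.1].

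**(F2)** If $Q$ is a rational polytope, then so is $CG^j(Q)$, and $CG^j(G)=G\cap CG^j(Q)$ for every face $G$ of $Q$.

An affine map $L(x)=Ax+b$ is *integral* if $A$ and $b$ are. We record two standard observations.

**Lemma 2.1.** *Let $L$ be an integral affine map and let $Q,Q'$ be rational polytopes with $L(Q)\subseteq Q'$. Then, for all $j\ge0$,*
$$L(tBC^j(Q))\subseteq tBC^j(Q')\qquad\text{and}\qquad L(CG^j(Q))\subseteq CG^j(Q').$$

*Proof.* The preimage of $S(\pi,\gamma)$ under $L$ is the split set $S(A^T\pi,\gamma-\pi b)$. For convex sets $K,K'$ with $L(K)\subseteq K'$, the map $L$ sends $\operatorname{conv}(K\setminus\bigcup_iL^{-1}(S_i))$ into $\operatorname{conv}(K'\setminus\bigcup_i S_i)$. Hence it sends $tBC(K)$ into $tBC(K')$.

If $\pi$ is integral and $\pi x'\le\beta$ is valid for $Q'$, then $(A^T\pi)x\le\beta-\pi b$ is valid for $Q$. Hence $\pi L(x)\le\lfloor\beta\rfloor$ on $CG(Q)$. Both statements now follow by induction on $j$. $\square$

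**Lemma 2.2.** *Let $h$ be an integral affine function that is nonnegative on a rational polytope $Q$. If $CG^j(Q\cap\{h=0\})=\emptyset$, then $h\ge1$ on $CG^{j+1}(Q)$.*

*Proof.* By (F2), $h$ is positive on the compact set $CG^j(Q)$. So $h\ge\epsilon$ is valid there for some $\epsilon>0$, and rounding gives $h\ge 1$. $\square$

### 2.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e^i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector. Logarithms are in base 2.

Throughout Sections 3 and 4, the integers $k,\ell,q,t$ are as in Theorem 1.2, and
$$V=\{z\in\{0,1\}^\ell:\|z\|_1\le q-1\},\qquad N=|V|,\qquad \delta=\frac1{2N(k+1)}.$$
Thus $t<kN$. We also use the simplex
$$\Delta=\Big\{x\in\mathbb R^k:\ \sum_{i=1}^k x_i\le k-\delta,\quad x_i\ge\delta,\ i=1,\dots,k\Big\}.$$

## 3 Covering Lemma

We place one copy of $\Delta$ over each point of $V$ and shear the copies so that a split set is effective on at most one of them. Covering all the copies then takes $kN$ split sets.

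The idea of placing unimodular copies of a set over 0-1 points is from [DDG+14]. The simplex is a shrunken version of the one in [DG13, DGM15], where the difficulty of covering it is measured by volume. We use instead an estimate that is additive over the split sets, obtained from Bang's sign argument for the plank problem [Ban51].

For nonzero $\pi\in\mathbb Z^k$ let $\mu(\pi)=\|\pi\|_1/\|\pi\|^2$, and let $\mu(0)=0$. For nonzero integral $\pi$ we have $\mu(\pi)\le\min\{1,\sqrt k/\|\pi\|\}$.

**Lemma 3.1.** *If finitely many split sets $S(\pi^i,\gamma_i)\subseteq\mathbb R^k$ satisfy $\sum_i\mu(\pi^i)\le k-\frac1{2N}$, then they do not cover $\Delta$.*

*Proof.* We may assume that each $\pi^i$ is nonzero. Let $v^i=\pi^i/(2\|\pi^i\|^2)$ and $c=\delta\mathbf 1+\sum_i|v^i|$, with absolute values taken componentwise. For any signs $\varepsilon_i\in\{-1,1\}$, put $v=\sum_i\varepsilon_iv^i$. Every coordinate of $c+v$ is at least $\delta$, and the sum of the coordinates is at most
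$$k\delta+2\sum_i\|v^i\|_1=k\delta+\sum_i\mu(\pi^i)\le k-\delta.$$
Therefore $c+v\in\Delta$.

Let $m_i=(\pi^ic-\gamma_i-\frac12)/(2\|\pi^i\|^2)$, and choose the signs to maximize $\|v\|^2+2\sum_i\varepsilon_im_i$. Reversing $\varepsilon_i$ changes this quantity by $4\|v^i\|^2-4\varepsilon_i(v^i\cdot v+m_i)$. Hence $\varepsilon_i(v^i\cdot v+m_i)\ge\|v^i\|^2$ for every $i$. Multiplying by $2\|\pi^i\|^2$ gives
$$\varepsilon_i\big(\pi^i(c+v)-\gamma_i-\tfrac12\big)\ge\tfrac12 .$$
So $c+v$ lies in none of the split sets. $\square$

**Lemma 3.2 (Covering Lemma).** *There are unimodular $k\times k$ matrices $U_z$, $z\in V$, such that*
$$Y=\bigcup_{z\in V}\big(\{z\}\times U_z\Delta\big)\subseteq\mathbb R^{\ell+k}$$
*cannot be covered by fewer than $kN$ split sets.*

*Proof.* Let $\eta=1/(2kN)$ and $\Pi=\{\pi\in\mathbb Z^k:\mu(\pi)>\eta/N\}$. This is a finite set of nonzero vectors. Choose $a\in\mathbb Z^k$ that is orthogonal to no member of $\Pi$. Since $k\ge2$, there is $b\in\mathbb Z^k$ with $a\cdot b=0$ whose norm exceeds the diameter of $\Pi$. Label the points $z\in V$ by distinct integers $i(z)$ and set
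$$U_z^T=I+i(z)\,ba^T.$$
This matrix has the integral inverse $I-i(z)ba^T$, so it is unimodular.

Let $\pi\in\mathbb Z^k$ and suppose that $U_z^T\pi\in\Pi$. Then $a\cdot\pi=a\cdot U_z^T\pi$ is a nonzero integer. For $z'\ne z$, the vector $U_{z'}^T\pi-U_z^T\pi$ is therefore a nonzero integer multiple of $b$, and so $U_{z'}^T\pi\notin\Pi$. It follows that
$$\sum_{z\in V}\mu(U_z^T\pi)\le1+\eta\qquad\text{for all }\pi\in\mathbb Z^k. \tag{2}$$

Now take at most $kN-1$ split sets in $\mathbb R^{\ell+k}$, and let $\pi^i$ consist of the last $k$ entries of the normal vector of the $i$th set. Its preimage under the integral map $x\mapsto(z,U_zx)$ is a split set with normal vector $U_z^T\pi^i$. By (2),
$$\sum_{z\in V}\sum_i\mu(U_z^T\pi^i)\le(kN-1)(1+\eta)\le kN-\tfrac12 .$$
For some $z$ the inner sum is at most $k-\frac1{2N}$. By Lemma 3.1, the set $\{z\}\times U_z\Delta$ is not covered. $\square$

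## 4 Iterated t-branch Split Closure Versus Iterated Chvátal Closure

In this section we prove Theorem 1.2. Fix $U_z$ and $Y$ as in the Covering Lemma. Let $g=\ell+k$, and choose $\Gamma>0$ with $Y\subseteq[-\Gamma,\Gamma]^g$.

Call a rational polytope $Q\subseteq\mathbb R^k\times\mathbb R^p$ *$j$-resistant* if
$$CG^{jq+1}(Q)=\emptyset\qquad\text{and}\qquad\Delta\times\{0\}\subseteq tBC^j(Q).$$
Rounding the constraints of $\Delta$ gives the infeasible system $x\ge\mathbf 1$, $\sum_ix_i\le k-1$. So $\Delta$ is $0$-resistant, with $p=0$.

We pass from $j$ to $j+1$ in two steps. The first replaces the surviving simplex by the set $Y$, at a cost of $q-1$ Chvátal rounds. Its rank estimate is the usual induction over faces of the cube, as in [BEHS99].

**Lemma 4.1.** *If $Q\subseteq\mathbb R^k\times\mathbb R^p$ is $j$-resistant, then there is a rational polytope $R\subseteq\mathbb R^g\times\mathbb R^p$ with*
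$$CG^{(j+1)q}(R)=\emptyset\qquad\text{and}\qquad Y\times\{0\}\subseteq tBC^j(R). \tag{3}$$

*Proof.* For $z\in V$ let $Q_z=\{(z,U_zx,u):(x,u)\in Q\}$, and let $R=\operatorname{conv}(\bigcup_{z\in V}Q_z)$. The second part of (3) follows by applying Lemma 2.1 to the maps $(x,u)\mapsto(z,U_zx,u)$.

Each $Q_z$ is a face of $R$, because $z$ is a vertex of $[0,1]^\ell$. Since $U_z^{-1}$ is integral, Lemma 2.1 also gives $CG^{jq+1}(Q_z)=\emptyset$. Let $R_z$ be the face of $R$ on which the $i$th coordinate equals 1 for every $i$ with $z_i=1$. Put
$$b(z)=(j+1)q-\|z\|_1\ \ge\ jq+1.$$
We show that $CG^{b(z)}(R_z)=\emptyset$ by downward induction on $\|z\|_1$. The case $z=0$ is the first part of (3).

If $\|z\|_1=q-1$, then $R_z=Q_z$ and the claim holds. Otherwise, consider any $i\le\ell$ with $z_i=0$. Then $z+e^i\in V$, and $R_{z+e^i}$ is the face of $R_z$ on which the $i$th coordinate equals 1. By induction, this face becomes empty after $b(z)-1$ rounds. Lemma 2.2, applied to one minus the $i$th coordinate, shows that this coordinate vanishes on $CG^{b(z)}(R_z)$.

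Consequently $CG^{b(z)}(R_z)$ is contained in the face $Q_z$ of $R_z$. By (F2) it equals $CG^{b(z)}(Q_z)$, which is empty. $\square$

The second step recovers the whole simplex $\Delta$ after one more round of $t$-branch split cuts, at a cost of one Chvátal round. Every disjunction leaves some point of $Y$, but this point depends on the disjunction. The Height Lemma of [DGM15] deals with such dependence by using a base of integer points, which an infeasible polytope does not have.

We use two copies of the first $g$ variables instead. On each face that must be refuted, one of the copies is confined to $R$. Each copy is also allowed to take large values somewhere else, and these values cancel the dependence on the disjunction.

**Lemma 4.2.** *If a rational polytope $R\subseteq\mathbb R^g\times\mathbb R^p$ satisfies (3), then there is a $(j+1)$-resistant polytope $Q'\subseteq\mathbb R^k\times\mathbb R^{2g+p}$.*

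*Proof.* Fix an integer $M\ge k\Gamma/\delta$ and let $H=\{-M,M\}^g$. We use coordinates $(x,w^1,w^2,u)\in\mathbb R^k\times\mathbb R^g\times\mathbb R^g\times\mathbb R^p$. Consider the integral affine maps
$$\begin{aligned}
A_i(w,u)&=(ke^i,\,w,\,w,\,u), && i=1,\dots,k,\\
B_h(w,u)&=(0,\,h,\,w,\,u), && h\in H,\\
C_h(w,u)&=(\mathbf 1,\,w,\,h,\,u), && h\in H.
\end{aligned}$$
Let $Q'$ be the convex hull of the images of $R$ under all these maps.

*The Chvátal closure.* The inequalities $x\ge0$ and $\sum_ix_i\le k$ are valid for $Q'$. The face $x_i=0$ is the convex hull of images under maps of types $A$ and $B$, so $(w^2,u)\in R$ on this face. The face $\sum_ix_i=k$ is the convex hull of images under maps of types $A$ and $C$, so $(w^1,u)\in R$ on that face.

By (3) and Lemma 2.1, applied to the two coordinate projections, each of these faces becomes empty after $(j+1)q$ rounds. By Lemma 2.2, the next round gives $x\ge\mathbf 1$ and $\sum_ix_i\le k-1$. Hence $CG^{(j+1)q+1}(Q')=\emptyset$.

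*The $t$-branch split closure.* Let $S$ be a union of $t$ split sets and let $E=\operatorname{conv}(tBC^j(Q')\setminus S)$. It suffices to show that $(x,0,0,0)\in E$ for every $x\in\Delta$.

Let $L$ be any of the maps above. The preimage of $S$ under $w\mapsto L(w,0)$ is a union of $t<kN$ split sets. By the Covering Lemma there is $y(L)\in Y$ with $L(y(L),0)\notin S$. By (3) and Lemma 2.1, the point $L(y(L),0)$ lies in $tBC^j(Q')$, and hence in $E$.

Given $x\in\Delta$, define
$$\alpha_i=\frac{x_i-\delta}{k}\ \ge 0,\qquad \beta=1-\frac1k\sum_{i=1}^kx_i\ \ge\frac\delta k .$$
Then $\sum_i\alpha_i+\beta+\delta=1$ and $\sum_i\alpha_ike^i+\delta\mathbf 1=x$. By convexity, $E$ contains $\{x\}\times W\times\{0\}$, where
$$W=\sum_{i=1}^k\alpha_i\big(y(A_i),y(A_i)\big)+\beta\operatorname{conv}\{(h,y(B_h)):h\in H\}+\delta\operatorname{conv}\{(y(C_h),h):h\in H\}.$$

Take any $c^1,c^2\in\mathbb R^g$. In the second term choose $h$ to maximize $c^1h$, and in the third choose $h$ to maximize $c^2h$. This gives
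$$\max_{(w^1,w^2)\in W}(c^1w^1+c^2w^2)\ \ge\ (\beta M-\Gamma)\|c^1\|_1+(\delta M-\Gamma)\|c^2\|_1\ \ge\ 0.$$
So the origin cannot be strictly separated from the polytope $W$. Therefore $0\in W$ and $(x,0,0,0)\in E$. $\square$

**Theorem 1.2 (restated).** *For every $s\ge1$ there is a rational polytope $Q\subseteq\mathbb R^{k+2s(k+\ell)}$ with $CG^{sq+1}(Q)=\emptyset$ and $tBC^s(Q)\ne\emptyset$.*

*Proof.* Start from $\Delta$ and apply Lemmas 4.1 and 4.2 in turn, $s$ times. Each repetition adds $2(k+\ell)$ variables, and the final polytope is $s$-resistant. $\square$

For a single round, Lemma 4.2 can be replaced by an integral base, as in [DGM15]. Making the base wide gives a statement about the integrality gap.

**Proposition 4.3.** *Let $d=k+\ell+1$ and $\epsilon\in(0,1)$. There is a rational polytope $P\subseteq\mathbb R^{d-1}\times[0,1]$, with all variables integer, such that:*

1. *$CG^{q+1}(P)$ is the integer hull of $P$, which is nonempty and lies in the hyperplane $x_d=0$;*
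2. *$tBC(P)$ contains a point with $x_d=1-\epsilon$.*

*Proof.* Lemma 4.1, applied to $\Delta$, gives a rational polytope $R\supseteq Y$ in $\mathbb R^g$ with $CG^q(R)=\emptyset$. Let $B=[-M,M]^g$ for an integer $M\ge\Gamma/\epsilon$, and let
$$P=\operatorname{conv}\big((R\times\{1\})\cup(B\times\{0\})\big).$$
By Lemma 2.2, $x_d\le0$ is valid for $CG^{q+1}(P)$. This closure is therefore the integral polytope $B\times\{0\}$.

Any $t$ split sets miss the vertices of $B\times\{0\}$. By the Covering Lemma they also miss some point $(y,1)$ with $y\in Y$. Since $-\frac{1-\epsilon}{\epsilon}y\in B$, the identity
$$(0,1-\epsilon)=(1-\epsilon)(y,1)+\epsilon\big(-\tfrac{1-\epsilon}{\epsilon}y,\,0\big)$$
shows that $(0,1-\epsilon)\in tBC(P)$. $\square$

*Proof of Corollary 1.3.* The conditions $t\ge t'$ and $s\ge s'$ suffice by monotonicity.

If $s<s'$, apply Theorem 1.2 with $q=1$, $\ell=0$ and $k=t+1$. Then $t'BC^{s'}(Q)\subseteq CG^{s+1}(Q)=\emptyset$, whereas $tBC^s(Q)\neq\emptyset$.

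If $t<t'$, we use the result of [CKS90, LR08, DG13] quoted in the introduction. It gives a mixed-integer set with a $(t+1)$-branch split cut that is not valid for any finite iterate of the $t$-branch split closure. $\square$

## 5 Higher-rank Split Cuts as Multi-branch Split Cuts

We now allow continuous variables again. Both of our upper bounds use the following reduction to a covering problem.

**Lemma 5.1.** *Fix $n$, $m$ and integers $q,c\ge0$. Suppose that, for every rational polyhedron $P\subseteq\mathbb R^n\times\mathbb R^m$, every convex subset of $P\setminus SC^q(P)$ can be covered by $c$ split sets. Let $t=2c+1$. Then, for every such $P$, each split cut for $SC^q(P)$ is a $t$-branch split cut for $P$. Moreover,*
$$tBC^s(P)\subseteq SC^{s(q+1)}(P)\qquad\text{for all }s\ge1.$$

*Proof.* Consider a split cut for $SC^q(P)$ derived from a split set $S$. The points of $P\setminus S$ that violate it form two convex sets, one on each side of $S$. Both are disjoint from $SC^q(P)$. So $S$ and $2c$ further split sets cover all violating points of $P$.

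By (F1), this gives $tBC(P)\subseteq SC^{q+1}(P)$. Every $SC^j(P)$ is a rational polyhedron, so induction and monotonicity give
$$tBC^{s+1}(P)\subseteq tBC\big(SC^{s(q+1)}(P)\big)\subseteq SC^{(s+1)(q+1)}(P).\qquad\square$$

The next argument is of the kind used in [CCH89] to bound the length of a cutting-plane proof in terms of its depth.

**Lemma 5.2.** *Let $d=n+m$. For every $q\ge 0$, the hypothesis of Lemma 5.1 holds with an integer $c_q$ satisfying $2c_q+1\le(2d+3)^q$.*

*Proof.* Take $c_0=0$. Let $q\ge1$ and let $T\subseteq P\setminus SC^q(P)$ be convex. By (F1), $SC^q(P)$ is described by finitely many split cuts for $SC^{q-1}(P)$. By Helly's theorem, we can select at most $d+1$ of them so that every point of $T$ violates a selected cut.

By induction and Lemma 5.1, each selected cut is a $(2c_{q-1}+1)$-branch split cut for $P$. We may therefore take $c_q=(d+1)(2c_{q-1}+1)$. Then $2c_q+1\le(2d+3)(2c_{q-1}+1)$. $\square$

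**Theorem 1.1 (restated).** *With $q=\lceil r/s\rceil-1$, we have $(d/(10r))^q\le\tau(d,r,s)\le(2d+3)^q$. The lower bound holds even if only pure integer polytopes are considered.*

*Proof.* The definition of $q$ gives $sq+1\le r\le s(q+1)$. The upper bound thus follows from Lemmas 5.1 and 5.2.

The lower bound is trivial if $q=0$ or $d<10r$. Otherwise $r>s$ and $d>4s+1$. Set $k=\ell=\lfloor d/(4s+1)\rfloor$. Then
$$k\ge\frac{d}{2(4s+1)}\ge\frac d{10s}\ge\frac rs>q\ge1 .$$
For every $t<kN$, Theorem 1.2 gives a polytope $Q$ with $(4s+1)k\le d$ variables such that $SC^r(Q)=\emptyset$ and $tBC^s(Q)\ne\emptyset$. By Lemma 2.1, appending variables fixed at zero preserves both properties. Hence
$$\tau(d,r,s)\ge kN\ge k\binom{k}{q-1}\ge\Big(\frac kq\Big)^q\ge\Big(\frac d{10sq}\Big)^q\ge\Big(\frac d{10r}\Big)^q.\qquad\square$$

## 6 Sets with Many Continuous Variables

In this section we prove Theorem 1.4. Helly's theorem depends on the number of continuous variables, so we need a different argument.

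If a convex set is hard to cover, then it carries a large total weight of which each relevant split set holds little. We show that, after some weight is discarded, the barycenter survives $q$ rounds of split cuts. The discarded weight is controlled by polynomials in the integer variables only, which is why $m$ does not appear in the bound.

Fix $q\ge0$ and a rational polyhedron $P\subseteq\mathbb R^n\times\mathbb R^m$. By (F1), there is a finite nonempty set $F\subseteq\mathbb Z^{n+1}$ such that
$$SC^{i+1}(P)=\bigcap_{(\pi,\gamma)\in F}\operatorname{conv}\big(SC^i(P)\setminus S(\pi,\gamma)\big)\qquad\text{for }0\le i<q. \tag{4}$$
Let $F^+=\{(\pi,\gamma+a):(\pi,\gamma)\in F,\ a\in\{-1,0,1\}\}$.

A *weighting* is a nonnegative function $\rho$ on $P$ with finite support. We write $|\rho|$ for its total weight, $\rho(A)$ for the weight of a set $A$, and $\rho|_A$ for the weighting that agrees with $\rho$ on $A$ and is zero elsewhere. For a function $f$ we write $\rho[f]=\sum_v\rho(v)f(v)$. The *barycenter* of a nonzero weighting is $\sum_v\rho(v)v/|\rho|$.

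Set
$$\lambda=\frac1{n+2},\qquad\kappa=32(n+2)^2.$$
All polynomials below are real polynomials in $x_1,\dots,x_n$. We use two properties of a weighting $\rho$.

- It is *light* if $\rho(S(\pi,\gamma))\le1$ for all $(\pi,\gamma)\in F^+$.
- For $\theta>0$, it is *$\theta$-spread* if, for every $j\ge0$ and every polynomial $f$ of degree at most $j$, the weight $\rho(\{f\ne0\})$ is either zero or at least $\theta\lambda^j$.

The polynomials of degree at most $j$ form a space of dimension $D_j=\binom{n+j}{j}$, and
$$\sum_{j\ge0}D_j\lambda^j=(1-\lambda)^{-(n+1)}=\Big(1+\frac1{n+1}\Big)^{n+1}<3. \tag{5}$$

**Lemma 6.1.** *For every weighting $\rho$ and every $\theta>0$, there is a $\theta$-spread weighting $\rho'\le\rho$ with $|\rho'|\ge|\rho|-3\theta$.*

*Proof.* Suppose that some polynomial $f$ of degree at most $j$ has $0<\rho(\{f\ne0\})<\theta\lambda^j$. Set $\rho$ to zero on $\{f\ne0\}$, call this a $j$-step, and repeat. The process ends because the support is finite.

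The space of polynomials of degree at most $j$ that vanish on the support never shrinks, and it grows at every $j$-step. So there are at most $D_j$ such steps. By (5), the total weight lost is at most $3\theta$. $\square$

The key lemma divides a spread weighting into two spread parts whose barycenters lie on opposite sides of a given split set. We postpone its proof to Section 6.1.

**Lemma 6.2.** *Let $\theta\ge1$ and let $\rho$ be light and $\kappa\theta$-spread. Let $(\pi,\gamma)\in F$ and $X=\pi x-\gamma$. Then $\rho=\rho_0+\rho_1$ for $\theta$-spread weightings $\rho_0,\rho_1$ with*
$$\rho_0[X]\le0\qquad\text{and}\qquad\rho_1[X-1]\ge0 .$$

**Lemma 6.3.** *Let $T\subseteq P\setminus SC^q(P)$ be convex. Every light weighting supported in $T$ has total weight at most $3\kappa^q$.*

*Proof.* We claim that, for $0\le i\le q$, the barycenter of every nonzero, light, $\kappa^i$-spread weighting lies in $SC^i(P)$. For $i=0$ this follows from the convexity of $P$.

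Suppose the claim holds for some $i<q$, and let $\rho$ be nonzero, light and $\kappa^{i+1}$-spread. For $(\pi,\gamma)\in F$, apply Lemma 6.2 with $\theta=\kappa^i$. Both parts are light, since they are bounded by $\rho$. The barycenter of each nonzero part therefore lies in $SC^i(P)\setminus S(\pi,\gamma)$. The barycenter of $\rho$ is a convex combination of these points. By (4) it lies in $SC^{i+1}(P)$, which proves the claim.

If a light weighting supported in $T$ had total weight greater than $3\kappa^q$, then Lemma 6.1 would give a nonzero, light, $\kappa^q$-spread weighting supported in $T$. Its barycenter would lie in $T\cap SC^q(P)$, which is empty. $\square$

To turn this bound into a cover, we use a standard consequence of the $\epsilon$-net theorem.

**Theorem 6.4** ([HW87]; see [Mat02, Section 10.2]). *Let $\mathcal H$ be a family of subsets of a finite set, with VC-dimension at most $\nu$, where $\nu\ge2$. Suppose the elements can be given nonnegative weights of total at most $\Lambda$, where $\Lambda\ge1$, so that each member of $\mathcal H$ has weight at least 1. Then some set of $O(\nu\Lambda\log(2\Lambda))$ elements meets every member of $\mathcal H$. The implied constant is absolute.*

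**Theorem 1.4 (restated).** *With $q=\lceil r/s\rceil-1$, we have $(n/(10r))^q\le\bar\tau(n,r,s)\le(Cn)^{2q+1}\log(2n)$.*

*Proof.* The lower bound follows from the pure integer examples in Theorem 1.1.

For the upper bound, let $T\subseteq P\setminus SC^q(P)$ be convex. For $v=(x,y)\in T$ define
$$H_v=\{(\pi,\gamma)\in F^+:0<\pi x-\gamma<1\}.$$
These sets form a finite family $\mathcal H$. Each is the intersection of $F^+\subseteq\mathbb R^{n+1}$ with two open halfspaces, so $\mathcal H$ has VC-dimension $O(n)$ [Mat02, Section 10.3].

Choose one point $v\in T$ for each member of $\mathcal H$, and maximize the total weight of a light weighting on these points. By Lemma 6.3, this linear program has value at most $\Lambda=3\kappa^q$. An optimal solution of its dual gives weights on $F^+$ as required in Theorem 6.4. Hence $T$ can be covered by $c=O(n\Lambda\log(2\Lambda))$ split sets, a number that does not depend on $P$ or $m$.

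We have $\kappa\le288n^2$, $\log(2\Lambda)=O((q+1)\log(2n))$ and $q+1\le2^q$. Thus $2c+1\le(Cn)^{2q+1}\log(2n)$ for an absolute constant $C$. Since $s(q+1)\ge r$, Lemma 5.1 completes the proof. $\square$

### 6.1 Proof of Lemma 6.2

If $X$ takes only the values 0 and 1 on the support of $\rho$, we divide $\rho$ according to that value. Otherwise, a substantial weight lies at distance at least 1 from the interval $[0,1]$. This leaves room to move a small amount of weight across the split set, and we use that room to make both parts spread.

**Step 1.** Suppose that $X(X-1)$ vanishes on the support of $\rho$. Let $\rho_0=\rho|_{\{X=0\}}$ and $\rho_1=\rho|_{\{X=1\}}$. For a polynomial $f$ of degree at most $j$,
$$\rho_0(\{f\ne0\})=\rho(\{(1-X)f\ne0\}),\qquad\rho_1(\{f\ne0\})=\rho(\{Xf\ne0\}).$$
Each of these numbers is zero or at least $\kappa\theta\lambda^{j+1}\ge\theta\lambda^j$. So the lemma holds in this case.

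We may now assume that $\rho(\{X\notin\{0,1\}\})\ge\kappa\theta\lambda^2=32\theta$. Define
$$a_-=\rho[\max\{-X,0\}],\qquad a_+=\rho[\max\{X-1,0\}].$$
Since $\rho$ is light, the points with $X\in(-1,0)\cup(0,1)\cup(1,2)$ have total weight at most 3. All other points with $X\notin\{0,1\}$ satisfy $X\le-1$ or $X\ge2$. Therefore $a_-+a_+\ge32\theta-3\ge28\theta$.

Replacing $X$ by $1-X$ exchanges $a_-$ with $a_+$ and exchanges the roles of the two parts. So we may assume that
$$a_+\ge a_-\qquad\text{and}\qquad a_+\ge14\theta. \tag{6}$$

**Step 2.** We construct a weighting $\omega\le\rho/8$ with $|\omega|\le3\theta$ such that
$$\text{every weighting }\sigma\text{ with }\omega\le\sigma\le\rho\text{ is }\theta\text{-spread}. \tag{7}$$
The construction repeatedly takes weight from a basis, in the way that Nagamochi and Ibaraki [NI92] remove spanning forests to obtain sparse connectivity certificates.

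Fix $j\ge0$ and start with $\omega_j=0$. Call a point $v$ *active* if $\omega_j(v)<\rho(v)/8$. By linear algebra, there is a set $B$ of at most $D_j$ active points such that every polynomial of degree at most $j$ that vanishes on $B$ vanishes on all active points. Increase $\omega_j$ at unit speed at each point of $B$, and choose a new $B$ whenever a point becomes inactive. Stop at time $\theta\lambda^j$, or earlier if no point is active. There are finitely many phases, and at the end $|\omega_j|\le D_j\theta\lambda^j$.

Let $f$ have degree at most $j$ and satisfy $\rho(\{f\ne0\})>0$. If $\{f\ne0\}$ contains a point that is still active at the end, then it met $B$ in every phase. In that case $\omega_j(\{f\ne0\})\ge\theta\lambda^j$. Otherwise,
$$\omega_j(\{f\ne0\})=\tfrac18\rho(\{f\ne0\})\ge\tfrac18\kappa\theta\lambda^j\ge\theta\lambda^j .$$
The pointwise supremum $\omega=\sup_j\omega_j$ thus satisfies (7) and $\omega\le\rho/8$. By (5), $|\omega|\le\sum_j|\omega_j|\le3\theta$.

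**Step 3.** We define the two parts according to the size of $a_-$.

*Case 1: $a_-\le a_+/2$.* Apply Lemma 6.1 to $(\rho-\omega)|_{\{X\le0\}}$ and call the result $\rho_0$. It is $\theta$-spread and satisfies $\rho_0[X]\le0$. Let $\rho_1=\rho-\rho_0$. Then $\omega\le\rho_1\le\rho$, so $\rho_1$ is $\theta$-spread by (7).

The weighting $\rho_1$ agrees with $\rho$ on $\{X>0\}$, and $\rho_1(\{X\le0\})\le|\omega|+3\theta\le6\theta$. Summing separately over $\{X\ge1\}$, $\{0<X<1\}$ and $\{X\le0\}$, and using (6), we obtain
$$\rho_1[X-1]\ \ge\ a_+-1-(6\theta+a_-)\ \ge\ \tfrac12a_+-7\theta\ \ge\ 0 .$$

*Case 2: $a_->a_+/2$.* Let
$$\rho_0=\omega+(\rho-2\omega)|_{\{X\le0\}},\qquad\rho_1=\omega+(\rho-2\omega)|_{\{X>0\}} .$$
These weightings sum to $\rho$, and both are $\theta$-spread by (7). Using $\omega\le\rho/8$, $\frac34\rho\le\rho-2\omega\le\rho$ and (6), we obtain
$$\rho_0[X]\ \le\ |\omega|+\tfrac18a_+-\tfrac34a_-\ \le\ 3\theta-\tfrac14a_+\ \le\ 0$$
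and
$$\rho_1[X-1]\ \ge\ -|\omega|-\tfrac18a_-+\tfrac34a_+-1\ \ge\ \tfrac58a_+-4\theta\ \ge\ 0 .$$
In both cases the two parts have the required properties. $\square$
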